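# Warm Starts in Entropic Fictitious Play: More Langevin Steps Can Destroy Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic fictitious play (EFP) minimizes an entropy-regularized convex functional by averaging proximal Gibbs distributions. Implementations replace each of these by a short Langevin run that continues from the previous particles. We ask how long this run should be for finite-sum problems. Let $a$ be the averaging weight, $\tau$ the Langevin time per iteration, and $\Gamma$ the Gauss–Newton curvature of a single particle. In the mean-field limit, we prove global linear convergence at every temperature when $\Gamma\tau<2a/(2-a)$, and we show that this constant is optimal for every $a\in(0,1)$. For small $a$, very long inner loops converge as well, but intermediate ones need not. We construct a convex problem on which, at low temperature $\lambda$, the method converges for small $\tau/a$, oscillates forever for $C\le\tau/a\le e^{(1-\varepsilon)\Delta/\lambda}$, and converges again for $\tau/a\ge e^{(1+\varepsilon)\Delta/\lambda}$. Starting the chains from the running average removes this window of failure.

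## 1 Introduction

This paper concerns the finite-sum problem

$$
\min_{\mu\in\mathcal P_2}\Big\{\mathcal L(\mu)=\frac1n\sum_{i=1}^n\ell_i(\mathbb E_\mu[h_i])+\lambda'\mathbb E_\mu[|\theta|^2]+\lambda\,\mathrm{Ent}(\mu)\Big\},\tag{1}
$$

with convex losses $\ell_i$. Its main example is the training of a two-layer network in the mean-field regime. Two globally convergent methods are the mean-field Langevin dynamics (MFLD; Nitanda et al., 2022; Chizat, 2022) and *entropic fictitious play* (Chen et al., 2023). The latter repeatedly mixes $\mu$ with its proximal Gibbs distribution $\hat\mu$.

Nitanda et al. (2023) gave a primal-dual analysis of EFP and an implementation that stores only $n$ running averages and one batch of particles. Their guarantees require accurate samples from $\hat\mu$. Their image experiment, however, uses ten Langevin steps per iteration at $\lambda=10^{-5}$, far below any available mixing bound. The usual justification for such short runs is the *warm start*, in which each run continues from the end of the previous one. Nitanda et al. suggest this choice, and Chen et al. use it.

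The warm-started method interpolates between the two convergent methods. It is exact EFP when the inner loop is infinitely long, and it approaches MFLD as the inner loop shrinks. *Does it converge for every length in between?*

Existing results do not answer this. The warm-start analysis of particle dual averaging (Nitanda et al., 2021) uses inner loops exponentially long in $1/\lambda$. Slowly averaged Langevin drifts are treated by Kim et al. (2024) and Lu and Monmarché (2025) for zero-sum games, and by Du et al. (2023) for a single trajectory. For Langevin descent-ascent, Lu (2023) proved convergence when either player is faster by a factor depending on the log-Sobolev constant. Mourrat and Pillaud-Vivien (2026) constructed oscillating solutions of that flow at equal speeds. In finite dimensions, Li et al. (2022) showed that a step-size ratio of the order of the condition number is necessary and sufficient for *local* convergence of descent-ascent. We obtain an exact threshold for *global* convergence of the two-loop method.

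### 1.1 Our Contributions

- **Short inner loops converge, up to an exact threshold.** The condition $\Gamma\tau<2a/(2-a)$ gives global linear convergence (Theorem 2). It involves neither the temperature nor a mixing time. For every $a\in(0,1)$, the constant cannot be increased (Theorem 4). The guarantee extends, uniformly in time, to finitely many particles and Langevin steps (Corollary 1).
- **Long inner loops recover the ideal rate.** Under an explicit condition, the duality gap decays as $(1-a)^k$ with no error floor (Theorem 3).
- **The range in between can fail almost entirely.** With the problem, temperature, averaging weight and initialization fixed, lengthening the inner loop can lead from convergence to oscillation and back. The window of oscillation is exponentially wide, and its exponent matches Theorem 3 (Theorem 5).
- **A different warm start is safe at every length.** It suffices to start the chains from the averaged distribution (Proposition 1).

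### 1.2 Notations

The space $\mathcal P_2$ consists of the probability densities on $\mathbb R^d$ with finite second moment and finite negative entropy $\mathrm{Ent}$. We write $h=(h_1,\dots,h_n)$ and $\mu(h)=\mathbb E_\mu[h]$. The Euclidean norm is $|\cdot|$, and $\|\mu-\mu'\|_1$ is the $L^1$ distance. On $\mathbb R^n$ we use $\langle u,v\rangle=\frac1n\sum_iu_iv_i$. We write $\ell'(H)=(\ell_i'(H_i))_i$ and $\ell''(H)=\mathrm{diag}(\ell_i''(H_i))$.

## 2 Preliminaries

### 2.1 Problem Setup

We take $\lambda,\lambda'>0$ and assume the following throughout.

**Assumption 1.** Each $h_i$ is smooth, and it and all its derivatives are bounded. Each $\ell_i$ is $C^2$ with $0\le\ell_i''\le L_i$.

For $H\in\mathbb R^n$, define

$$
U_H(\theta)=\langle\ell'(H),h(\theta)\rangle+\lambda'|\theta|^2,\qquad \pi_H\propto e^{-U_H/\lambda}.
$$

The proximal Gibbs distribution of $\mu$ is $\hat\mu=\pi_{\mu(h)}$. Put

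$$
K(\rho,H)=\lambda\,\mathrm{KL}(\rho\|\pi_H),\qquad I(\rho,H)=\lambda^2\int\Big|\nabla\log\frac{d\rho}{d\pi_H}\Big|^2d\rho .
$$

Three constants govern the analysis. With the seminorm $\|u\|_L^2=\frac1n\sum_iL_iu_i^2$, the first two are

$$
\Gamma=\sup_\theta\Big\|\frac1n\sum_iL_i\nabla h_i(\theta)\nabla h_i(\theta)^\top\Big\|_{\rm op},\qquad \kappa=\frac1\lambda\sup_\theta\|h(\theta)\|_L^2.\tag{2}
$$

The third is a log-Sobolev constant $\Lambda>0$, such that $I(\rho,H)\ge2\Lambda K(\rho,H)$ for all $\rho$ and all $H$ in the closed convex hull of $h(\mathbb R^d)$. The Bakry–Émery criterion and the Holley–Stroock lemma allow $\Lambda=2\lambda'e^{-O(1/\lambda)}$ (see Bakry et al., 2014). Note that $\Gamma$ does not depend on $\lambda$.

Problem (1) has a unique minimizer $\mu_*$. Its value $\mathcal L_*$ satisfies $\lambda\mathrm{KL}(\mu\|\mu_*)\le\mathcal L(\mu)-\mathcal L_*$ for all $\mu$ (Nitanda et al., 2022; Chizat, 2022).

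### 2.2 The Linearized Objective

Linearizing the losses at $H$ gives

$$
\mathcal E(\rho,H)=\frac1n\sum_i\ell_i(H_i)+\langle\ell'(H),\rho(h)-H\rangle+\lambda'\mathbb E_\rho[|\theta|^2]+\lambda\,\mathrm{Ent}(\rho).
$$

Its minimum $\mathcal D(H)$ over $\rho$ is the dual objective of Nitanda et al. (2023), evaluated at $\ell'(H)$.

**Lemma 1.**

1. $\mathcal E(\rho,H)\le\mathcal L(\rho)\le\mathcal E(\rho,H)+\frac12\|\rho(h)-H\|_L^2$.
2. $\mathcal E(\rho,H)=\mathcal D(H)+K(\rho,H)\le\mathcal L_*+K(\rho,H)$.
3. The derivative of $\mathcal E(\rho,\cdot)$ at $H$ in direction $u$ is $\langle\ell''(H)u,\rho(h)-H\rangle$.
4. $\|\rho(h)-\rho'(h)\|_L^2\le\lambda\kappa\|\rho-\rho'\|_1^2\le2\lambda\kappa\,\mathrm{KL}(\rho\|\rho')$.
5. Along $\partial_t\rho_t=\nabla\cdot(\rho_t\nabla U_H)+\lambda\Delta\rho_t$, we have $\frac d{dt}K(\rho_t,H)=-I(\rho_t,H)$ and $\|\frac d{dt}\rho_t(h)\|_L^2\le\Gamma I(\rho_t,H)$.

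*Proof.* Item 1 is Taylor's theorem. Item 2 is the Gibbs variational identity combined with item 1. Item 3 is a direct computation. Item 4 follows from the triangle and Pinsker inequalities. The first part of item 5 is the entropy dissipation identity. For the second, write $\frac d{dt}\rho_t(h_i)=\int\nabla h_i\cdot v\,d\rho_t$ with $v=-\lambda\nabla\log(d\rho_t/d\pi_H)$, and apply Jensen's inequality. ∎

## 3 Warm-started Entropic Fictitious Play

### 3.1 The Particle Update

We study Algorithm 2 of Nitanda et al. (2023) with its suggested initialization of the inner loop. We write $a\in(0,1]$ for their averaging weight $\eta\gamma$, and set $q=1-a$.

> **Algorithm 1 (warm-started EFP).** Draw $\theta_1,\dots,\theta_m$ independently from $\mu^{(0)}\in\mathcal P_2$, and set $H=\frac1m\sum_rh(\theta_r)$. In each round:
>
> 1. Repeat $S$ times, for every $r$: $\ \theta_r\leftarrow\theta_r-\eta'\nabla U_H(\theta_r)+\sqrt{2\eta'\lambda}\,\xi_r$, with fresh standard Gaussian $\xi_r$.
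> 2. Update $H\leftarrow qH+\frac am\sum_rh(\theta_r)$.

### 3.2 The Mean-field Update

To isolate the effect of incomplete mixing, let $m,S\to\infty$ with the inner time $\tau=S\eta'$ fixed. If $P_\tau^H$ denotes the Langevin semigroup of Lemma 1(5), the update becomes

$$
\rho^{(k+1)}=\rho^{(k)}P_\tau^{H^{(k)}},\qquad \mu^{(k+1)}=q\mu^{(k)}+a\rho^{(k+1)},\qquad H^{(k)}=\mu^{(k)}(h),\tag{3}
$$

with $\rho^{(0)}=\mu^{(0)}$. Here $\rho^{(k)}$ is the law of the current batch. Exact EFP is the case $\tau=\infty$.

We say that (3) *converges* if $\rho^{(k)}$ and $\mu^{(k)}$ tend to $\mu_*$ in $L^1$. We say that it *oscillates* if

$$
\limsup_kH_1^{(k)}\ge\tfrac12\qquad\text{and}\qquad\liminf_kH_1^{(k)}\le-\tfrac12.
$$

In that case neither sequence of measures has a weak limit.

Letting $a,\tau\to0$ with $a/\tau=\gamma$ gives the continuous dynamics

$$
\partial_t\rho_t=\nabla\cdot(\rho_t\nabla U_{H_t})+\lambda\Delta\rho_t,\qquad\partial_t\mu_t=\gamma(\rho_t-\mu_t),\qquad H_t=\mu_t(h),\qquad\rho_0=\mu_0.\tag{4}
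$$

## 4 Convergence in Continuous Time

The two mechanisms of convergence are easiest to see in (4). Our Lyapunov functions add a tracking error to an optimality gap, as in the two-timescale analyses of Doan (2022) and Lu (2023). The second part below is an analogue, for problem (1), of the slow-averaging result of Lu and Monmarché (2025).

**Theorem 1.** *Let $(\rho_t,\mu_t)$ solve (4).*

1. *If $r=\Gamma/\gamma<1$, then*
$$\mathcal L(\rho_t)-\mathcal L_*\le e^{-\frac{1-r}2\min\{\gamma,2\Lambda\}t}\,(\mathcal L(\mu_0)-\mathcal L_*).$$
2. *If $\gamma(1+\kappa)\le\Lambda$, then*
$$\mathrm{KL}(\mu_t\|\hat\mu_t)+\mathrm{KL}(\rho_t\|\hat\mu_t)\le2e^{-\gamma t}\,\mathrm{KL}(\mu_0\|\hat\mu_0).$$

*Proof.* Evaluate $\mathcal E,K,I$ at $(\rho_t,H_t)$, and let $u=\rho_t(h)-H_t$, so that $\dot H_t=\gamma u$. Lemma 1 and Young's inequality give

$$
\dot{\mathcal E}\le-I+\gamma\|u\|_L^2,\qquad\frac d{dt}\|u\|_L^2\le-\gamma\|u\|_L^2+rI.
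$$

Set $\beta=2/(1+r)$ and $\Psi=\mathcal E-\mathcal L_*+\beta\|u\|_L^2$. Then $\mathcal L(\rho_t)-\mathcal L_*\le\Psi\le K+\beta\|u\|_L^2$ and

$$
\dot\Psi\le-\tfrac{1-r}2\big(I+\gamma\beta\|u\|_L^2\big)\le-\tfrac{1-r}2\min\{\gamma,2\Lambda\}\Psi .
$$

This proves the first claim.

For the second, let $G=K(\mu_t,H_t)$ and $v=\rho_t(h)-\hat\mu_t(h)$. By convexity of KL, the motion of $\mu_t$ contributes at most $\gamma(K-G)$ to $\dot G$. The motion of $H_t$ contributes to $\dot G+\dot K$ the amount

$$
\gamma\langle\ell''(H_t)u,\,2v-u\rangle\le\gamma\|v\|_L^2\le2\gamma\kappa K.
$$

Hence $\dot G+\dot K\le-\gamma G+(\gamma+2\gamma\kappa-2\Lambda)K\le-\gamma(G+K)$. ∎

## 5 Convergence in Discrete Time

### 5.1 Short Inner Loops

The inner loop dissipates $\mathcal E$, and the update of $H$ restores part of it. The next theorem balances these two effects.

**Theorem 2.** *Suppose $r=\Gamma\tau(2-a)/(2a)<1$. Then (3) converges, and*

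$$
\mathcal L(\rho^{(k)})-\mathcal L_*\le\Big(1-\frac{1-r}2\min\{a,\,1-e^{-2\Lambda\tau}\}\Big)^k\big(\mathcal L(\mu^{(0)})-\mathcal L_*\big).
$$

*Proof.* Let $u_k=\rho^{(k+1)}(h)-H^{(k)}$ and $u_{-1}=0$. Then

$$
H^{(k+1)}=H^{(k)}+au_k,\qquad \rho^{(k)}(h)-H^{(k)}=qu_{k-1}.
$$

Write $\mathcal E_k,K_k$ for the values at $(\rho^{(k)},H^{(k)})$, and let $A_k=K_k-K(\rho^{(k+1)},H^{(k)})$. This is the integral of $I$ over the inner loop, so $A_k\ge(1-e^{-2\Lambda\tau})K_k$.

The inner loop moves $\rho(h)$ by $u_k-qu_{k-1}$. Lemma 1(5) and Cauchy–Schwarz give $\|u_k-qu_{k-1}\|_L^2\le\Gamma\tau A_k$. Since $u_k$ is the convex combination of $u_{k-1}$ and $(u_k-qu_{k-1})/a$ with weights $q$ and $a$,

$$
\|u_k\|_L^2\le q\|u_{k-1}\|_L^2+\frac{\Gamma\tau}aA_k.\tag{5}
$$

By Lemma 1(3), the derivative of $s\mapsto\mathcal E(\rho^{(k+1)},H^{(k)}+su_k)$ is at most $(1-s)\|u_k\|_L^2$ on $[0,1]$. Integrating over $[0,a]$ gives

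$$
\mathcal E_{k+1}\le\mathcal E_k-A_k+a(1-a/2)\|u_k\|_L^2.\tag{6}
$$

Now define

$$
\beta=\frac{2-a}{1+r},\qquad c=\beta-a(1-a/2),\qquad\Psi_k=\mathcal E_k-\mathcal L_*+c\|u_{k-1}\|_L^2 .
$$

Since $q^2/2\le c\le\beta$, Lemma 1 gives

$$
\mathcal L(\rho^{(k)})-\mathcal L_*\le\Psi_k\le K_k+\beta\|u_{k-1}\|_L^2.
$$

We have $\beta\Gamma\tau/a=2r/(1+r)$ and $c-q\beta=a\beta(1-r)/2$. Thus (5) and (6) yield

$$
\Psi_{k+1}-\Psi_k\le-\frac{1-r}2\big(A_k+a\beta\|u_{k-1}\|_L^2\big)\le-\frac{1-r}2\min\{a,1-e^{-2\Lambda\tau}\}\Psi_k .
$$

The bound follows because $\Psi_0=\mathcal L(\mu^{(0)})-\mathcal L_*$. Pinsker's inequality gives $\rho^{(k)}\to\mu_*$, and the averages $\mu^{(k)}$ have the same limit. ∎

As for MFLD, the rate depends on $\Lambda$, although the condition for convergence does not. Appendix C transfers the result to the particle algorithm.

**Corollary 1.** *Suppose $\Gamma\tau<2a/(2-a)$. There are $C,c>0$, independent of $k,m,S$, such that Algorithm 1 with $\eta'=\tau/S\le1/(2\lambda')$ satisfies, after any number $k$ of rounds,*

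$$
\mathbb E|H-\mu_*(h)|+\mathbb E\Big|\frac1m\sum_rh(\theta_r)-\mu_*(h)\Big|\le C\big(e^{-ck}+m^{-c}+S^{-c}\big).
$$

### 5.2 Long Inner Loops

**Theorem 3.** *Suppose $\tau<\infty$ and $a(1+\kappa)\le\tanh(\Lambda\tau)$. Then (3) converges, and*

$$
\mathrm{KL}(\mu^{(k)}\|\hat\mu^{(k)})+\mathrm{KL}(\rho^{(k)}\|\hat\mu^{(k)})\le2(1-a)^k\,\mathrm{KL}(\mu^{(0)}\|\hat\mu^{(0)}).
$$

*The same holds for $\tau=\infty$ if $a(1+\kappa)<1$.*

*Proof.* Keep the previous notation, and put

$$
x=a(1+\kappa),\quad G_k=K(\mu^{(k)},H^{(k)}),\quad K'=K(\rho^{(k+1)},H^{(k)}),\quad v=\rho^{(k+1)}(h)-\hat\mu^{(k)}(h).
$$

By the mean value theorem, $\ell'(H^{(k+1)})-\ell'(H^{(k)})=aMu_k$ for a diagonal matrix with $0\le M_{ii}\le L_i$. The potential therefore changes by $\phi=a\langle Mu_k,h\rangle$, and $\phi^2\le a^2\lambda\kappa\langle Mu_k,u_k\rangle$. For any $\xi\in\mathcal P_2$, Hoeffding's lemma gives

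$$
\begin{aligned}
K(\xi,H^{(k+1)})-K(\xi,H^{(k)})&=\xi(\phi)+\lambda\log\hat\mu^{(k)}(e^{-\phi/\lambda})\\
&\le\xi(\phi)-\hat\mu^{(k)}(\phi)+\tfrac12a^2\kappa\langle Mu_k,u_k\rangle .
\end{aligned}
$$

Sum this over $\xi=\mu^{(k+1)}$ and $\xi=\rho^{(k+1)}$. Since $H^{(k+1)}=\rho^{(k+1)}(h)-qu_k$, the right-hand sides add up to

$$
2a\langle Mu_k,v\rangle-a(1-x)\langle Mu_k,u_k\rangle\le\frac a{1-x}\|v\|_L^2\le\frac{2a\kappa}{1-x}K'.
$$

By convexity, $K(\mu^{(k+1)},H^{(k)})\le qG_k+aK'$. Hence

$$
G_{k+1}+K_{k+1}\le qG_k+\Big(1+a+\frac{2a\kappa}{1-x}\Big)K'=q\Big(G_k+\frac{1+x}{1-x}K'\Big).
$$

We have $K'\le e^{-2\Lambda\tau}K_k$, and the hypothesis says $(1+x)/(1-x)\le e^{2\Lambda\tau}$. This proves the bound. Convergence follows from $\mathcal L(\mu^{(k)})-\mathcal L_*\le G_k$ and Pinsker's inequality. ∎

At $\tau=\infty$, this removes the additive error from the discrete-time duality-gap bound of Nitanda et al. (2023). That special case is in line with known linear rates for conditional gradient methods with a strongly convex regularizer (e.g., Ghadimi, 2019).

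### 5.3 Restarting from the Average

In (3), the chains start from $\rho^{(k)}$, while their potential is computed from $\mu^{(k)}$. Removing this mismatch removes every condition on $\tau$.

**Proposition 1.** *Replace the first update in (3) by $\rho^{(k+1)}=\mu^{(k)}P_\tau^{H^{(k)}}$. If $a(1+\kappa)\le1$, then for every $\tau>0$,*

$$
\mathcal L(\mu^{(k)})-\mathcal L_*\le\big(1-a(1-e^{-2\Lambda\tau})\big)^k\big(\mathcal L(\mu^{(0)})-\mathcal L_*\big).
$$

*Proof.* Now $K'\le e^{-2\Lambda\tau}G_k$. Let $t=\|\rho^{(k+1)}-\mu^{(k)}\|_1$. By Pinsker's inequality, KL is $1$-strongly convex in $L^1$ in its first argument. With Lemma 1, this gives

$$
\mathcal L(\mu^{(k+1)})\le\mathcal D(H^{(k)})+qG_k+aK'-\tfrac12\lambda aq\,t^2+\tfrac12\lambda\kappa a^2t^2\le\mathcal L(\mu^{(k)})-a(G_k-K').
$$

Finally use $G_k\ge\mathcal L(\mu^{(k)})-\mathcal L_*$. ∎

This variant needs samples from $\mu^{(k)}$. The birth–death pool of Chen et al. (2023) maintains such samples in bounded memory.

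## 6 Oscillation Between the Two Regimes

### 6.1 The Threshold for Short Inner Loops Is Exact

**Theorem 4.** *Let $a\in(0,1)$ and $\tau,\Gamma\in(0,\infty)$ satisfy $\Gamma\tau>2a/(2-a)$. There are a problem with $d=1$ and $n=2$, whose constant in (2) equals $\Gamma$, and an initial distribution, such that (3) oscillates for all sufficiently small $\lambda$. One loss is quadratic and the other is linear.*

The proof is in Appendix A. The Cauchy–Schwarz step behind (5) is tight when the batch moves at constant speed within each round. We therefore divide an interval into cells, which the batch crosses in one round each, in both directions. The construction requires the cell widths $w_k$ to satisfy

$$
\sum_jq^{|j-k|}w_j>\frac{2w_k}{\Gamma\tau}.
$$

The threshold appears because $\sum_{j\in\mathbb Z}q^{|j|}=(2-a)/a$. Traps at the two ends gather the particles that noise has scattered. As in Mourrat and Pillaud-Vivien (2026), an induction over cycles shows that the noise does not accumulate.

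### 6.2 An Exponentially Wide Window

In Theorem 4, the weight $a$ is fixed before $\lambda$, so it may be too large even for exact EFP. In the next result exact EFP converges, and only the length of the inner loop causes the failure.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, there are a problem with $d=4$ and $n=3$, an initial distribution, and constants $\Delta,c,C>0$, all independent of $\lambda$, with the following property. For all sufficiently small $\lambda$ and all $0<a\le c\lambda$, the iteration (3)*

1. *converges if $0<\tau/a\le c$;*
2. *oscillates if $C\le\tau/a\le e^{(1-\varepsilon)\Delta/\lambda}$;*
3. *converges if $e^{(1+\varepsilon)\Delta/\lambda}\le\tau/a\le\infty$.*

The proof is in Appendix B. In this example we may take $\Lambda=\frac12e^{-\Delta/\lambda}$. Consequently, for small $a$, the sufficient condition $\tau/a\gtrsim(1+\kappa)/\Lambda$ from Theorem 3 cannot be weakened to $\tau/a\ge\mathrm{poly}(1/\lambda)\,\Lambda^{-p}$ for any $p<1$.

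The mechanism is a relay among three coordinates. Each is held by a corrugated potential whose amplitude is the loss derivative of the preceding data point. When that derivative passes through zero, the coordinate is released and changes sign. It is caught again before its own running average can respond. That average later crosses zero and releases the next coordinate. The use of barriers as switches on exponential time scales is familiar from stochastic resonance (Freidlin, 2000). Here the algorithm produces the forcing itself.

## Conclusion

Convergence of warm-started EFP is not monotone in the sampling effort. Short inner loops are safe up to the threshold $\Gamma\tau=2a/(2-a)$. Beyond it, convergence may not return until $\tau/a$ is exponentially large in $1/\lambda$.

Our counterexamples concern the mean-field update and use specially constructed features. We do not know how wide the window is for standard activation functions, and we have not decided the case of equality in the threshold.

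# Appendix

Fix a smooth odd function $s$ that equals $x$ on $[-2,2]$, is constant for large $x$, and satisfies $0\le s'\le1$, $|s''|\le\frac12$ and $|s|\le5$.

We realize (3) by a diffusion $d\theta(t)=-\nabla U_{H^{(k)}}(\theta(t))\,dt+\sqrt{2\lambda}\,dB_t$ on each interval $[k\tau,(k+1)\tau)$. Then $\theta(k\tau)\sim\rho^{(k)}$, and the sequence $H^{(k)}$ is deterministic.

## A Proof of Theorem 4

### A.1 A Noise-free Crossing

Let $\sigma$ be the largest eigenvalue of the $N\times N$ matrix $(q^{|j-k|})$. The Rayleigh quotient of the constant vector tends to $(2-a)/a$ as $N\to\infty$. We may therefore fix an even $N$ such that

$$
c_0:=\Gamma\tau\sigma/2>1.
$$

Let $(w_k)$ be the Perron eigenvector, normalized by $\sum_kw_k=2$. It is positive, and uniqueness gives $w_k=w_{N+1-k}$. For $0\le k\le N$, put

$$
x_k=-1+\sum_{j\le k}w_j,\qquad P_k=x_k-\sum_{j\le k}q^{k-j+1}w_j,\qquad R_k=x_k+\sum_{j>k}q^{j-k}w_j .
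$$

The sequences $P_k$ and $R_k$ are the running averages along a rightward and a leftward crossing, respectively. Direct computation gives

$$
P_0=-1,\qquad P_k=qP_{k-1}+ax_k,\qquad R_k=-P_{N-k},\qquad R_k-P_{k-1}=\sigma w_k.\tag{7}
$$

Both sequences are strictly increasing, and $P_k<R_k$.

**Lemma A.** *There is an odd Lipschitz function $f_0$ on $[-1,1]$, with $f_0(x_k)=\Gamma(P_k+R_k)/2$, such that for each $k\ge1$ the equation $\dot x=f_0(x)-\Gamma P_{k-1}$ carries $x_{k-1}$ to $x_k$ in time exactly $\tau$, at a speed bounded away from zero.*

*Proof.* On the cell $[x_{k-1},x_k]$, write

$$
f_0(x)=\frac\Gamma2(P_{k-1}+R_k)+\frac{\Gamma\sigma w_k}2\,\phi\Big(\frac{x-x_{k-1}}{w_k}\Big).
$$

The prescribed endpoint values lie strictly between $\Gamma P_{k-1}$ and $\Gamma R_k$. They thus correspond to values $\phi(0),\phi(1)\in(-1,1)$. By (7), the speed is $\Gamma\sigma w_k(1+\phi)/2$. It suffices to find a Lipschitz function $\phi:[0,1]\to(-1,1)$ with these endpoint values and

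$$
\int_0^1\frac{du}{1+\phi(u)}=\int_0^1\frac{du}{1-\phi(u)}=c_0.\tag{8}
$$

Concatenate five pieces: a linear ramp from $\phi(0)$ to $0$, a linear tent with peak $-\phi(0)$, one full sine period of amplitude $\alpha\in[0,1)$, a linear tent with peak $-\phi(1)$, and a ramp from $0$ to $\phi(1)$. Give the ramps and tents the same small length.

Then $\phi$ and $-\phi$ have the same distribution, so both integrals in (8) equal $\int(1-\phi^2)^{-1}$. This is below $c_0$ at $\alpha=0$ if the short pieces are short enough. It tends to infinity as $\alpha\to1$. Hence some $\alpha$ gives (8).

Use this construction for $k\le N/2$ and extend $f_0$ oddly. The mirrored cells have profile $-\phi(1-u)$, which also satisfies (8). ∎

### A.2 The Problem

Put $b=1-P_N>0$, so that $f_0(1)=\Gamma(1-b/2)$. For a large integer $M$, let $\epsilon=bq^{M-1/2}$. Constants in $O(\cdot)$ below may depend on $a,\tau,\Gamma,N,f_0$, but not on $M$ or $\lambda$. We choose $M$ large first, and then $\lambda$ small.

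Take a smooth odd function $f$ such that:

- $|f-f_0|\le\epsilon$ on $[0,1-\epsilon^2]$, and $f\ge f_0(1)-\epsilon$ on $[1-\epsilon^2,1]$;
- $f\le f(1)=\Gamma(1-\epsilon)$ on $[1-\epsilon^2,\infty)$;
- $f(x)\le-5\Gamma-x$ for $x\ge1+\epsilon^2$, and $f(x)=-2x$ for large $x$.

These conditions are compatible for small $\epsilon$. Define

$$
\lambda'=1,\qquad\ell_1(z)=\Gamma z^2,\quad h_1=s,\qquad\ell_2(z)=2z,\quad h_2(x)=-x^2-\int_0^xf .
$$

Assumption 1 holds with $L_1=2\Gamma$ and $L_2=0$, and the constant in (2) is $\Gamma$. Writing $H$ for its first component, we have $|H|\le5$, and the drift is $f(x)-\Gamma Hs'(x)$.

Let $\mu^{(0)}$ be uniform on $[-1,-1+\epsilon^2]$. For $Y=(|\theta(t)|-1-\epsilon^2)_+$, Itô's formula gives $\frac d{dt}\mathbb EY^2\le-2\mathbb EY^2+2\lambda$. Hence, at all times,

$$
\mathbb P(|\theta(t)|>1+2\epsilon^2)\le\lambda/\epsilon^4.\tag{9}
$$

### A.3 The Induction

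Let $J=[1-\epsilon^2,1+2\epsilon^2]$. Call a state *left* if

$$
\rho(-J)\ge1-\epsilon^2\qquad\text{and}\qquad|H+1|\le q^{1/4}\epsilon,
$$

and define *right* symmetrically. The initial state is left. We show that a left state becomes right after $N+M$ rounds. By symmetry, this proves the theorem.

Reset time to zero at a left state. Let $\Phi_t$ be the noise-free flow driven by the actual sequence $H^{(k)}$. The drift is Lipschitz uniformly in $H$. By Grönwall's inequality, for small $\lambda$ and uniformly over the state,

$$
\mathbb E\sup_{t\le(N+M)\tau}|\theta(t)-\Phi_t(\theta(0))|\le\epsilon^5.\tag{10}
$$

*Departure.* In the first round, the drift on $-J$ is at least $\Gamma\epsilon(1-q^{1/4})$. Every flow line starting in $-J$ therefore reaches $-1+\epsilon^2$ in time $O(\epsilon)$.

*Crossing.* We claim that for $1\le k\le N$,

$$
\Phi_{k\tau}(y)=x_k+O(\epsilon)\quad(y\in-J),\qquad H^{(k)}=P_k+O(\epsilon).\tag{11}
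$$

Suppose the estimate on $H$ holds at all earlier indices, as it does at index $0$. While a flow line lies in $[-1+\epsilon^2,1-\epsilon^2]$, its vector field is within $O(\epsilon)$ of the one in Lemma A. Grönwall's inequality, with the Lipschitz constant of $f_0$, keeps it within $O(\epsilon)$ of the trajectory in that lemma.

Its speed is then positive, so it can leave this interval only on the right, and only in round $N$. In that round the drift is positive on $[1-\epsilon^2,1]$ and negative at $1+\epsilon^2$. The first estimate in (11) follows. Together with (10), it gives $\rho^{(k)}(s)=x_k+O(\epsilon)$. The recursion in (7) then gives the second.

*Waiting.* We have $H^{(N)}=1-b+O(\epsilon)$. In the next round, the drift is at least $\Gamma b/4$ at points within $O(\epsilon)$ to the left of $1$. The flow lines from $-J$ thus enter $[1,1+\epsilon^2]$ during that round. This interval is invariant as long as $H<1-\epsilon$.

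While the flow lines remain there, (10) gives $\rho^{(k)}(s)=1+O(\epsilon^2)$. For $j\le M$, the averaging update then gives

$$
1-H^{(N+j)}=q^j(b+O(\epsilon))+O(\epsilon^2)=bq^j(1+O(\epsilon)).
$$

The constants are uniform in $j$, because the averaging weights sum to at most one and $bq^j\ge q^{1/2}\epsilon$. For $j\le M-1$, the right-hand side is at least $q^{-1/2}\epsilon(1-O(\epsilon))>\epsilon$. So, inductively, the interval stays invariant through round $N+M$. At $j=M$ we obtain $|1-H^{(N+M)}|\le q^{1/4}\epsilon$.

*Gathering.* The flow preserves order, and the drift is at most $-1$ on $[1+\epsilon^2,\infty)$. Hence $\Phi_{(N+M)\tau}$ maps the *whole* interval $[-1-2\epsilon^2,1+2\epsilon^2]$ into $[1,1+\epsilon^2]$. By (9), (10) and Markov's inequality,

$$
\rho^{(N+M)}(J)\ge1-\lambda/\epsilon^4-\epsilon^3\ge1-\epsilon^2 .
$$

The state is right. ∎

## B Proof of Theorem 5

### B.1 The Problem and the Convergent Regimes

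Let $w>0$ be a sufficiently small absolute constant. In this appendix, constants in $O(w)$ are absolute. Set

$$
\delta=(w/40)^2,\qquad\Delta=2\delta,\qquad\omega=4\pi/(\varepsilon\delta).
$$

Let $\psi$ be smooth, odd and nondecreasing, with $\psi=0$ on $[-w,w]$ and $\psi=1$ on $[2w,\infty)$. Let $\chi$ be smooth and compactly supported, with $|\chi|\le2$, $|\chi''|\le\frac12$, $\chi(0)=\chi'(0)=0$, and $\chi=-1-3w$ on $[9,10]$.

Write $\theta=(\theta_1,\theta_2,\theta_3,z)$, with indices taken modulo 3. Define

$$
\lambda'=\tfrac12,\qquad\ell_j'=3\psi,\qquad h_j(\theta)=s(\theta_j)+\delta\cos(\omega\theta_{j+1})+\mathbf 1_{j=1}\chi(z).
$$

Let $\mu^{(0)}$ be uniform on $[1,1+\delta]^3\times[9,10]$. The coordinate $z$ serves only to start the relay from $\rho^{(0)}=\mu^{(0)}$. With $g_j=\psi(H_j)\in[-1,1]$,

$$
U_H=\sum_{j=1}^3\Big[\tfrac12\theta_j^2+g_js(\theta_j)+\delta g_{j-1}\cos(\omega\theta_j)\Big]+\tfrac12z^2+g_1\chi(z).
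$$

Each one-dimensional potential is $\frac12$-strongly convex up to a perturbation of oscillation at most $2\delta$. Bakry–Émery, Holley–Stroock and tensorization give $\Lambda=\frac12e^{-\Delta/\lambda}$. Also, $\Gamma$ and $\lambda\kappa$ do not depend on $\lambda$.

Choose $c\le1/\Gamma$ so small that $a\le c\lambda$ and $\lambda\le1$ imply $a(1+\kappa)\le\frac12$. Part 1 follows from Theorem 2. Since $\tanh(2x)\ge x$ on $[0,\frac12]$, Theorem 3 applies whenever $\tau/a\ge4(1+\kappa)e^{\Delta/\lambda}$. This proves part 3 for small $\lambda$.

### B.2 Releasing and Holding a Coordinate

**Lemma B.** *There is $T$, depending only on $\delta$ and $\omega$, such that the following holds for small $\lambda$. Suppose that on some time interval $g_j$ is constantly $-\sigma$, where $\sigma\in\{\pm1\}$. Suppose also that $g_{j-1}$ vanishes for the first $T$ time units of this interval and is monotone on it. Then $\mathbb E|\theta_j-\sigma|\le4\sqrt\delta$ at the end of the interval.*

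*Proof.* Let $\nu_t$ be the law of $\theta_j(t)$, and let $\pi\propto e^{-W/\lambda}$ with $W(x)=x^2/2-\sigma s(x)$. This potential is $\frac12$-strongly convex, with minimizer $\sigma$.

The drift of $\theta_j$ is always within $1+\delta\omega$ of $-\theta_j$. So its second moment is bounded uniformly in $t$ and $\lambda\le1$. For a convex potential, the Langevin flow satisfies

$$
\lambda\mathrm{KL}(\nu_{t_0+T}\|\pi)\le W_2^2(\nu_{t_0},\pi)/(2T),
$$

where $W_2$ is the Wasserstein distance (Ambrosio et al., 2008, Chapters 4 and 11). Take $t_0$ to be the start of the interval, and choose $T$ so that this bound is at most $\delta$.

Afterwards, the free energy $\lambda\mathrm{KL}(\nu_t\|\pi)+\delta g_{j-1}\mathbb E\cos(\omega\theta_j)$ decreases within each round. Its jumps at the updates total at most $\delta$, because $g_{j-1}$ is monotone and starts from zero. Hence $\lambda\mathrm{KL}(\nu_t\|\pi)\le3\delta$.

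Talagrand's inequality gives $W_2^2(\nu_t,\pi)\le12\delta$, and strong convexity gives $\int(x-\sigma)^2d\pi\le2\lambda$. Thus $\mathbb E|\theta_j-\sigma|\le\sqrt{12\delta}+\sqrt{2\lambda}\le4\sqrt\delta$. ∎

We have $|\chi(z)|\le z^2/4$ and $\mathbb Ez(t)^2\le100e^{-t}+2\lambda$. After enlarging $T$, we may therefore assume $\mathbb E|\chi(z(t))|\le\delta$ for all $t\ge T$ and small $\lambda$.

**Lemma C.** *The following holds for small $\lambda$. Suppose $\mathbb E|\theta_j(t_0)-\sigma|\le4\sqrt\delta$ with $\sigma\in\{\pm1\}$. Suppose $g_{j-1}$ is constantly $1$ or constantly $-1$ on $[t_0,t)$, where $t\ge T$ and $t-t_0\le6e^{(1-\varepsilon)\Delta/\lambda}$. Then $|\mathbb Eh_j(\theta(t))-\sigma|\le w$.*

*Proof.* Condition on $\theta_j(t_0)=x_0\in[-2,2]$. Stop the process when it has moved a distance $4\pi/\omega=\varepsilon\delta$. Until then its drift is at most $-Q'$, where $Q(x)=\delta g_{j-1}\cos(\omega x)-4x$. Define

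$$
\varphi(x)=\frac1\lambda\iint_{x_0<v<u<x}e^{(Q(u)-Q(v))/\lambda}\,dv\,du,
$$

with $\varphi=0$ for $x\le x_0$. Then $\varphi$ is $C^1$ and piecewise $C^2$, with $\varphi'\ge0$ and $\lambda\varphi''-Q'\varphi'\le1$. By Itô's formula, the probability of stopping on the right by time $t$ is at most $(t-t_0)/\varphi(x_0+4\pi/\omega)$.

The interval $[x_0,x_0+3\pi/\omega]$ contains a trough $v_*$ of $g_{j-1}\cos(\omega x)$ and the next crest $u_*=v_*+\pi/\omega$. These satisfy $Q(u_*)-Q(v_*)=2\delta-\varepsilon\delta$. Integrating over $[v_*,v_*+\lambda]\times[u_*,u_*+\lambda]$ gives

$$
\varphi(x_0+4\pi/\omega)\ge\lambda\,e^{-2(4+\delta\omega)}\,e^{(2-\varepsilon)\delta/\lambda}.
$$

The exit probability is therefore at most $6e^{2(4+\delta\omega)}\lambda^{-1}e^{-\varepsilon\delta/\lambda}$. The same bound holds on the left by reflection. For small $\lambda$, the two bounds sum to at most $\sqrt\delta$.

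Finally, $\mathbb P(|\theta_j(t_0)|>2)\le4\sqrt\delta$ and $|s-\sigma|\le6$. Including the cosine and $\chi$ terms,

$$
|\mathbb Eh_j(\theta(t))-\sigma|\le4\sqrt\delta+\delta+30\sqrt\delta+2\delta\le w.\qquad∎
$$

When the hypotheses of Lemma C hold, we say that coordinate $j$ is *held at $\sigma$*.

### B.3 The Relay

Take $C=100T/w$, and take $\lambda$ small enough that $a\le w/100$. Assume $C\le\tau/a\le e^{(1-\varepsilon)\Delta/\lambda}$. Then Lemma C covers any stretch of $6/a$ rounds. Since $|h_j|\le8$, one update changes each $H_j$ by at most $16a$.

We keep a sign $\sigma_i$ for each coordinate and write $y_i=\sigma_iH_i$. A *phase of type $j$* starts at a round where coordinates $j$ and $j+2$ are held at their signs, and

$$
y_j\in[-5w,-w],\qquad p:=y_{j+1}\in[\tfrac12,2],\qquad p':=y_{j+2}\in[\tfrac3{10},2].\tag{12}
$$

The phase ends at the first round where $y_{j+1}<2w$, and we then reverse $\sigma_{j+1}$.

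We show by induction that each phase lasts at most $2/a$ rounds and is followed by a phase of type $j+1$. Each coordinate is released anew in every third phase. No hold is therefore needed for more than $6/a$ rounds.

*The first phase.* Let all signs be $+1$. Initially $H$ is within $2\delta$ of $(-3w,1,1)$ in each component. During the first $\lceil T/\tau\rceil\le1/a$ rounds, each component changes by at most $16a(T/\tau+1)<w$. Thus $g_2=g_3=1$ throughout, and a phase of type 1 starts after these rounds.

*The held coordinates.* Count the rounds of a phase by $k$, up to its end or up to $2/a$, whichever comes first. Before the end, $|g_{j+1}|=1$. Its sign cannot change, since one update moves $H_{j+1}$ by less than $w$. So coordinate $j+2$ stays held.

It follows that $y_{j+2}$ is repeatedly averaged with numbers in $[1-w,1+w]$ and stays in $[\frac3{10},2]$. Hence $g_{j+2}$ is constant, and coordinate $j$ stays held too. We obtain

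$$
y_j=1-q^k+O(w),\qquad y_{j+2}=1-(1-p')q^k+O(w).\tag{13}
$$

*The released coordinate.* While $y_j\le2w$, it increases by between $a/2$ and $2a$ per round. It therefore spends at least $w/(2a)$ rounds in $[-w,w]$, and so $g_j=0$ for a time at least $w\tau/(2a)\ge T$. It reaches $2w$ within $14w/a+1$ rounds and stays at least $2w$ for the rest of the phase.

During these rounds $y_{j+1}$ changes by only $O(w)$. Thus the phase has not ended, and $g_{j+1}=\sigma_{j+1}$. By Lemma B, coordinate $j+1$ is held at $-\sigma_{j+1}$ from the first round with $y_j\ge2w$. Consequently,

$$
y_{j+1}=-1+(1+p)q^k+O(w).
$$

*The end of the phase.* The last formula shows that the phase ends when $q^k=1/(1+p)+O(w)$. Since $1/(1+p)\ge\frac13>e^{-2}$, this happens before round $2/a$. At that round, (13) gives, for small $w$,

$$
y_j=\frac p{1+p}+O(w)\ge\frac13-O(w)\ge\frac3{10},\qquad y_{j+2}=\frac{p+p'}{1+p}+O(w)\ge\frac8{15}-O(w)\ge\frac12 .
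$$

Both are at most 2. After reversing $\sigma_{j+1}$, we have $y_{j+1}\in(-2w,-2w+16a]$, and coordinates $j+1$ and $j$ are held at their signs. These are the conditions (12) for a phase of type $j+1$.

The phases thus continue forever. At the start of each phase of type 3 we have $\sigma_1H_1\ge\frac12$, and $\sigma_1$ is reversed at its end. Hence (3) oscillates. ∎

## C Proof of Corollary 1

The drift $-\nabla U_H$ is Lipschitz in $(\theta,H)$ and differs from $-2\lambda'\theta$ by a bounded term. Since $2\lambda'\eta'\le1$, the second moments of the particles are bounded uniformly in $k,m,S$.

Fix $J\le k$ and condition on the state of Algorithm 1 after round $k-J$. Start from its empirical measure $\bar\rho^{(0)}$ and its stored vector $\bar H^{(0)}$, and run

$$
\bar\rho^{(j+1)}=\bar\rho^{(j)}P_\tau^{\bar H^{(j)}},\qquad\bar H^{(j+1)}=q\bar H^{(j)}+a\bar\rho^{(j+1)}(h).
$$

By Girsanov's theorem, the law of the diffusion at time $\tau$, started from $x$, has uniformly bounded KL divergence from the corresponding Ornstein–Uhlenbeck law. The latter has a bounded density, and $-\log\pi_H(\theta)\le C(1+|\theta|^2)$. Convexity of KL now gives

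$$
K(\bar\rho^{(1)},\bar H^{(1)})\le C\big(1+\mathbb E_{\bar\rho^{(0)}}[|\theta|^2]\big).
$$

From index 1 onward, the contraction of $\Psi_j$ in Theorem 2 holds for any initial pair. Pinsker's inequality and the averaging update therefore give

$$
\mathbb E|\bar\rho^{(J)}(h)-\mu_*(h)|+\mathbb E|\bar H^{(J)}-\mu_*(h)|\le Ce^{-c_1J}.
$$

Next, start an exact diffusion $\bar\theta_r$ at each particle, driven by $\bar H$ and by the Brownian motion that generates that particle's noise. These diffusions are conditionally independent, and the average of their laws after $j$ rounds is $\bar\rho^{(j)}$. Let

$$
d_j=\mathbb E|H-\bar H^{(j)}|+\frac1m\sum_r\mathbb E|\theta_r-\bar\theta_r|,
$$

evaluated after $j$ further rounds. Then $d_0=0$. The Lipschitz bounds, the strong error bound for the Euler scheme, and the variance bound for a mean of independent bounded vectors give

$$
d_{j+1}\le Cd_j+C(m^{-1/2}+S^{-1/2}).
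$$

The error in the corollary is thus at most $Ce^{-c_1J}+Ce^{C_1J}(m^{-1/2}+S^{-1/2})$. Choosing $J=\min\{k,\lfloor(4C_1)^{-1}\log\min(m,S)\rfloor\}$ completes the proof. ∎
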